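# Lower Bounds and Stable Exact $p$-values for Attention Maps in Vision Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

The attention region of a Vision Transformer (ViT) can be tested with a selective $p$-value, which is approximated by a grid search that relies on Lipschitz constants. We show that this $p$-value is intrinsically expensive. If the observed statistic is $z\ge3$, any black-box method needs $e^{z^2/2}/30$ forward passes in the worst case to approximate it within $0.1$, even for two-layer ViTs.

We then construct one-sided $p$-values $p_\lambda$, $\lambda>0$, that avoid this barrier. Under Gaussian noise with known covariance, each is non-randomized and exactly uniform under the null hypothesis. As $\lambda$ grows, the power rises from that of the test conditioned on the observed interval to that of the full selective test. For fixed $\lambda\ge1$ and in exact arithmetic, a random grid approximates $p_\lambda$ with high probability using a number of passes polynomial in $z$ and the network size, whatever the weights. Finally, for levels $\alpha\le0.1$ and large $\alpha\lambda$, every valid black-box test needs $\Omega(\lambda)$ passes to match the power of $p_\lambda$ on all ViTs.

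## 1 Introduction

The attention map of a ViT (Dosovitskiy et al., 2021; Abnar and Zuidema, 2020) is often read as evidence about an image. A test of that evidence must account for the fact that the same image determined the attention region. Shiraishi et al. (2024) obtained such a test by selective inference (SI). Their $p$-value is a Gaussian tail probability truncated to the part of a line on which the attention region stays the same.

They give two guarantees. The ideal $p$-value is exactly uniform under the null hypothesis, and an adaptive grid search converges to it. The second guarantee requires local Lipschitz constants, which their implementation estimates heuristically. Moreover, the constant in its proof contains the factor $e^{z^2}$, where $z$ is the observed statistic.

We ask how far this can be improved. For the selective $p$-value itself, we show that an exponential cost is unavoidable. However, exact uniformity does not force us to use that $p$-value. We construct other exact $p$-values, arbitrarily close to it in power, whose evaluation involves neither a Lipschitz constant nor an exponential dependence on $z$.

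Exact SI usually follows one of two routes. The first conditions on enough extra information to leave a single interval (Lee et al., 2016), which loses power (Fithian et al., 2014). The second finds all the intervals (Liu et al., 2018; Duy and Takeuchi, 2021), as is possible for piecewise linear networks (Duy et al., 2022; Miwa et al., 2023). This search can be stopped early when the explored intervals are certified (Shiraishi et al., 2023).

For black-box selection, one can learn the selection probability (Liu et al., 2022) or run a Markov chain (He and Liu, 2026). Accuracy then depends on the learned model or on mixing. Markov chain tests can be made valid without mixing (Besag and Clifford, 1989), but they are randomized and their power depends on the chain (Howes, 2023). We know of no earlier non-randomized exact $p$-value that dominates the first route and can be approximated in polynomially many passes for all weights.

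Our construction rests on an identity of Boole (1857) for the Hilbert transform, developed by Stein and Weiss (1959), Colzani et al. (2010) and Laeng (2012). The identity is classical. What we add is its use in SI, the family that connects it to the two routes above, and the bounds on power and cost.

Table 1 illustrates the problem. An interval of length $10^{-4}$, far from the observation, moves the selective $p$-value from $0.348$ to $0.0025$. The proposed $p_{1000}$ barely reacts to it, but does exploit an interval of length $0.1$.

| Truncation region | $p_{\rm oc}$ | $p_1$ | $p_{1000}$ | $p_{\rm selective}$ |
|---|---|---|---|---|
| $(5,\infty)$ | 0.348 | 0.348 | 0.348 | 0.348 |
| $(0,10^{-4})\cup(5,\infty)$ | 0.348 | 0.348 | 0.330 | 0.0025 |
| $(0,0.1)\cup(5,\infty)$ | 0.348 | 0.329 | 0.0061 | $2.5\times10^{-6}$ |

*Table 1: Values of the formulas in §2 at $z=5.2$. The value $p_{\rm oc}$ uses only the interval containing $z$.*

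The paper makes three contributions. The first is the exponential lower bound, together with the new exact $p$-values and their power (§2). The second is a grid method for them, with a matching lower bound and a guarantee that does not depend on the weights (§3). The third is a bound on the power of every valid test with a given number of passes (§4).

## 2 Statistical Tests for Attention Regions

**Notations.** The image is $\boldsymbol X\sim\mathcal N(\boldsymbol\mu,\Sigma)$ in $\mathbb R^n$, with $\Sigma$ known and positive definite. The attention map is $\mathcal A:\mathbb R^n\to[0,1]^n$. For a threshold $\tau\in(0,1)$, the attention region is $\mathcal M_{\boldsymbol X}=\{i:\mathcal A_i(\boldsymbol X)>\tau\}$. We write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function, and $|E|$ for the length of $E\subset\mathbb R$.

**Statistical Inference.** Let $\mathcal M$ be the observed region, assumed nonempty and proper. Put
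$$\boldsymbol\eta=\frac{\boldsymbol 1_{\mathcal M}}{|\mathcal M|}-\frac{\boldsymbol 1_{\mathcal M^c}}{|\mathcal M^c|},\qquad Z=\frac{\boldsymbol\eta^\top\boldsymbol X}{\sqrt{\boldsymbol\eta^\top\Sigma\boldsymbol\eta}},\qquad \boldsymbol b=\frac{\Sigma\boldsymbol\eta}{\sqrt{\boldsymbol\eta^\top\Sigma\boldsymbol\eta}},\qquad \boldsymbol a=\boldsymbol X-\boldsymbol bZ,$$
and $\theta=\boldsymbol\eta^\top\boldsymbol\mu/\sqrt{\boldsymbol\eta^\top\Sigma\boldsymbol\eta}$. We test $\mathrm H_0:\theta=0$ against $\theta>0$. Given $\mathcal M$ and $\boldsymbol a$, the statistic $Z$ follows $\mathcal N(\theta,1)$ truncated to
$$\mathcal Z=\{v\in\mathbb R:\mathcal M_{\boldsymbol a+\boldsymbol bv}=\mathcal M\}.$$
For a ViT, this set is a finite union of intervals (Lemma 3).

We work on the null probability scale. Let $z$ be the observed value of $Z$ and let $u=\Phi(z)$. Ignoring finitely many points, write
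$$E=\Phi(\mathcal Z)=\bigcup_{j=1}^m(l_j,r_j),\qquad l_1<r_1<l_2<\dots<r_m .$$
Under $\mathrm H_0$, the point $u$ is uniform on $E$. For $\theta>0$, its density on $E$ is increasing.

**Selective $p$-value.** The selective $p$-value is
$$p_{\rm selective}=|E\cap(u,1)|/|E|.$$
It equals the two-sided $p$-value of Shiraishi et al. (2024) whenever $\mathcal Z\subset(0,\infty)$. The over-conditioned $p$-value $p_{\rm oc}$ is defined in the same way, with $E$ replaced by its interval containing $u$.

A *pass* submits any image to the network and returns the attention map with all derivatives that exist there. A *black-box method* receives the observed image and its attention map, and learns anything further about the network through passes. It may be adaptive and randomized.

**Theorem 1.** *Let $\Sigma=I$ and $z\ge3$. There are an image and a family of two-layer ReLU ViTs, of width bounded by an absolute constant, with the following properties.*

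1. *For each member, the observed statistic is $z$, and $\mathcal Z\subset(0,\infty)$ consists of $(z-1/z,z+1)$ and at most one other interval.*
2. *A black-box method that returns $p_{\rm selective}$ within $0.1$, with probability at least $2/3$ for each member, needs at least $e^{z^2/2}/30$ passes.*

*The same bound holds for smooth attention maps that are $1$-Lipschitz along the line and cross $\tau$ finitely often, with nonzero derivative. For $p_{\rm oc}$, no finite number of passes gives this accuracy for all two-layer ViTs of that width.*

Appendix B.1 contains the proof. The smooth maps satisfy the hypotheses of Theorem 2 of Shiraishi et al. (2024), so knowing the Lipschitz constant does not remove the exponential cost.

**Stable $p$-value.** The value $p_{\rm selective}$ is sensitive to hidden intervals, and $p_{\rm oc}$ is sensitive to hidden gaps. We interpolate between them. For $\lambda>0$, divide the length of every gap by $\lambda$, using the map
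$$\Psi(v)=\int_0^v\big(\boldsymbol 1_E(t)+\lambda^{-1}\boldsymbol 1_{E^c}(t)\big)\,dt .$$
Define
$$H_\lambda(E)=\mathrm{p.v.}\!\int_E\frac{dv}{\Psi(u)-\Psi(v)}=\sum_{j=1}^m\log\left|\frac{\Psi(u)-\Psi(l_j)}{\Psi(u)-\Psi(r_j)}\right|,\qquad p_\lambda=\frac1{1+e^{H_\lambda(E)}}. \tag{1}$$
Up to normalization, $H_1(E)$ is the Hilbert transform of $\boldsymbol 1_E$ at $u$.

Fix $\alpha\in(0,1)$. Let $\mathrm{Pow}_\theta(p)=\mathbb P_\theta(p\le\alpha\mid\mathcal M,\boldsymbol a)$, and let $\kappa=|E|/(r_m-l_1)$ be the fraction of its convex hull that $E$ fills.

**Theorem 2.** *Let $\mathcal Z$ be any finite union of intervals of positive length.*

1. *Under $\mathrm H_0$, each $p_\lambda$ is exactly uniform given $\mathcal M$ and $\boldsymbol a$.*
2. *If $\mathcal Z$ is an interval, then $p_\lambda=p_{\rm selective}$. In general, $p_\lambda\to p_{\rm oc}$ as $\lambda\to0$, and $p_\lambda\to p_{\rm selective}$ as $\lambda\to\infty$.*
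3. *For every $\theta>0$ and $\lambda\le\lambda'$,*
$$\mathrm{Pow}_\theta(p_{\rm oc})\le\mathrm{Pow}_\theta(p_\lambda)\le\mathrm{Pow}_\theta(p_{\lambda'})\le\mathrm{Pow}_\theta(p_{\rm selective}).$$
4. *For every $\theta>0$,*
$$\mathrm{Pow}_\theta(p_{\rm selective})-\mathrm{Pow}_\theta(p_\lambda)\le3\sqrt{\frac{1-\kappa}{\alpha\kappa\lambda}} .$$

Appendix B.2 contains the proof. Averaging over $\boldsymbol a$ gives parts 1 and 3 conditionally on $\mathcal M$ alone. By the Neyman–Pearson lemma, $p_{\rm oc}$ is most powerful among tests that are valid within each interval of $\mathcal Z$. Hence $p_\lambda$ dominates every test whose extra conditioning cuts $\mathcal Z$ into intervals.

Part 4 does not deteriorate when the selection is rare. Suppose that $\mathcal Z\subset(0,\infty)$ and that its first interval has length $\ell$. The Gaussian hazard rate is at least $\sqrt{2/\pi}$ on $(0,\infty)$, so
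$$\kappa\ge1-e^{-\ell\sqrt{2/\pi}}\ge\min(\ell,1)/2,$$
however far in the tail $\mathcal Z$ lies. For a two-sided test, $2\min(p_\lambda,1-p_\lambda)$ is again exactly uniform.

## 3 Computing Stable $p$-values

**Reformulation by Local Densities.** Definition (1) makes sense for any bounded finite union of intervals with $u$ in its interior. Put
$$\rho_-(s)=\frac{|E\cap(u-s,u)|}{s},\qquad\rho_+(s)=\frac{|E\cap(u,u+s)|}{s},\qquad h(\rho)=\frac{\lambda\rho}{1+(\lambda-1)\rho}.$$
For two such sets, let $d(E,E')=\int_{E\triangle E'}|u-v|^{-1}dv$.

**Lemma 1.** *We have*
$$H_\lambda(E)=\int_0^\infty\big[h(\rho_-(s))-h(\rho_+(s))\big]\frac{ds}s, \tag{2}$$
$$|H_\lambda(E)-H_\lambda(E')|\le\max(\lambda,\lambda^{-1})\,d(E,E'). \tag{3}$$
*Conversely, suppose that a function $G$ of $E\subset(0,1)$ is $c$-Lipschitz for $d$ and equals $\log(1/p_{\rm selective}-1)$ on intervals. Then $c\ge1$, and $c=1$ forces $G=H_1$.*

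Appendix B.3 contains the proof. Thus $p_1$ is the unique most stable extension of the usual $p$-value from intervals to general regions. The bound (3) also controls the error of any grid search that keeps a neighborhood of $u$, and it contains no factor $1/|E|$.

**Computation by a Random Geometric Grid.** For an integer $K\ge1$, we say that $E$ has *margin* $e^{-K}$ if $(u-e^{-K},u+e^{-K})\subset E$. Formula (2) weights all scales equally, which suggests a geometric grid. Checking whether $v\in E$ takes one pass at $\boldsymbol a+\boldsymbol b\Phi^{-1}(v)$, or none if $v\notin(0,1)$.

> **Procedure 1.** Input: $\lambda\ge1$ and positive integers $K,q$.
>
> 1. Set $s_j=e^{-K+j/q}$ for $0\le j\le qK$, and $\hat E=[u-s_0,u+s_0]$.
> 2. In each of the $N=2qK$ cells $u\pm[s_{j-1},s_j]$, draw an independent uniform point. If it lies in $E$, add the cell to $\hat E$.
> 3. Return $\hat H=H_\lambda(\hat E)$ and $\hat p=1/(1+e^{\hat H})$.

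The passes are non-adaptive and use no derivatives. Since $|\log\hat p-\log p_\lambda|\le|\hat H-H_\lambda(E)|$, the next theorem bounds the relative error of the $p$-value.

**Theorem 3.** *Let $\lambda\ge1$ and $N=2qK\ge4\lambda K^2$. If $E$ has margin $e^{-K}$, then, whatever its number of intervals,*
$$\mathbb E|\hat H-H_\lambda(E)|\le12K\sqrt{\lambda/N}.$$
*If also $K\ge2\log(8\lambda)$, then every black-box estimate of $H_\lambda(E)$ from $N$ passes has expected error at least $K\sqrt{\lambda/N}/400$ for some image and two-layer ViT with this margin.*

Appendix B.4 contains the proof. On the family in Theorem 1 we may take $K=O(z^2)$. There, $O(\lambda z^4)$ passes give $p_\lambda$ to constant relative accuracy, whereas $p_{\rm selective}$ needs $\Omega(e^{z^2/2})$.

**Choice of the Margin.** Only the logarithm of the margin matters, so a crude bound on the number of intervals suffices. Let $W$ be the number of elementary operations in one pass, as defined in Appendix A.2. It depends only on the architecture and the image size.

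**Theorem 4.** *Consider a ViT with ReLU or GELU activations and arbitrary weights, and any $\boldsymbol\mu$. Let $\lambda\ge1$, $\beta,\delta\in(0,1/2)$ and*
$$K=\big\lceil(|z|+1)^2/2+5W^2+\log(1/\beta)+1\big\rceil .$$
*Taking the median of repeated runs of Procedure 1 gives $\hat p$ with $|\log\hat p-\log p_\lambda|\le\delta$, except with probability $2\beta$ over the image and the grids. It uses $O(\lambda K^2\delta^{-2}\log(1/\beta))$ passes.*

Appendix B.5 contains the proof. In particular, the probability that $\mathrm H_0$ is true and $\hat p\le\alpha$ is at most $e^\delta\alpha+2\beta$.

## 4 Comparison with Arbitrary Tests

**Tests for Comparison.** Increasing $\lambda$ gains power at a cost linear in $\lambda$. A different test might gain the same power more cheaply, without approximating any $p$-value. We therefore consider every black-box test that is *valid at level $\alpha$*: for every ViT, its rejection probability under $\mathrm H_0$, given the attention region, is at most $\alpha$.

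**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $\Sigma=I$, $\alpha\in(0,1)$ and $\lambda\ge C/\alpha$. For every valid level-$\alpha$ test with at most $N\ge1$ passes, there are a two-layer ViT, an attention region and a mean with $\theta>0$ such that, given this region,*

- *the test $\{p_\lambda\le\alpha\}$ has power at least $0.9$, and*
- *the given test has power at most $5\alpha+CN/\lambda$.*

Appendix B.6 contains the proof. For $\alpha\le0.1$, matching $p_\lambda$ therefore takes $\Omega(\lambda)$ passes.

**Discussion.** The lower bounds concern constructed networks and black-box access. They do not say that trained networks are typically hard, and they do not cover methods that inspect the weights. The upper bounds assume exact arithmetic, and the term $W^2$ in Theorem 4 is a worst-case bound that is too large for practical use. Exact uniformity belongs to $p_\lambda$, while its computed value has the errors stated above. We have not run experiments on trained models.

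## 5 Conclusion

The selective $p$-value for an attention region can require exponentially many passes. Rescaling the gaps of the truncation region and applying the Hilbert transform gives exact $p$-values without this defect. They dominate conditioning on an interval and approach the power of the full selective test. Their cost is linear in $\lambda$, and no valid black-box test of equal power avoids this dependence.

## Appendix A Details of the Vision Transformer Model

We use the standard ViT with layer normalization before each attention and MLP sublayer, and at least $2\times2$ patches. As in Shiraishi et al. (2024), the attention map comes from the class-token row of $\prod_l(\hat A_l+I)$, where $\hat A_l$ is the head-averaged attention matrix of layer $l$. Its patch entries are upsampled bilinearly and then min–max normalized. A constant map is normalized to zero.

### A.1 Networks with a Prescribed Truncation Region

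Let pixel 1 be the image corner in the first patch. Let $\boldsymbol\chi\in[0,1]^n$ be the upsampled indicator of that patch, so that $\chi_1=1$ and $\min_i\chi_i=0$.

**Lemma 2.** *Let $B$ be a union of $m$ bounded open intervals with disjoint closures. There is a two-layer, one-head ReLU ViT of width $O(m)$ whose attention map at $\boldsymbol x$ is $\boldsymbol\chi$ if $x_1\in B$, is $\boldsymbol 0$ if $x_1\in\partial B$, and is $\boldsymbol 1-\boldsymbol\chi$ otherwise.*

*Proof.* Choose $g(y)=-1+\sum_kc_k(y-t_k)_+$, with $O(m)$ terms and $\sum_kc_k=0$, that is positive on $B$ and negative outside $\bar B$.

Embed each token as $(y,e,1,0)$, followed by the negatives of these entries and any zero padding. Here $y$ is the corner pixel of the patch, and $e$ indicates the first patch. The class token has $y=e=0$. All entries are updated in opposite pairs, so layer normalization only divides a token by some $\sigma>0$.

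Give the first attention sublayer zero weights. Its attention matrix is then the uniform matrix $U$, and its output is zero. Let the first MLP write
$$-(e/\sigma)_++\sum_kc_k\big((y-t_ke)/\sigma\big)_+$$
into the fourth entry. This equals $g(x_1)/\sigma$ for the first patch and zero for every other token.

In the second layer, use the third entry as the query and the fourth as the key. In every row of $\hat A_2$, all entries except that of the first patch are equal. That entry exceeds the others by an amount with the sign of $g(x_1)$. The same holds for the patch entries of the class row of the product of $U+I$ and $\hat A_2+I$, in either order. Upsampling and normalization give the claim. ∎

We use these networks with $\Sigma=I$ and $\mathcal M=\{i:\chi_i>\tau\}$. This region is selected exactly when $x_1\in B$. Since $0<b_1<1$, we have $\mathcal Z=(B-a_1)/b_1$. Thus, for a fixed image, we can realize any bounded finite union of intervals that contains $z$ in its interior. A pass reveals only whether one point is inside, outside or on the boundary of this set. If the set is assembled from cells of a partition, the answer depends on at most two cells.

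### A.2 Number of Boundary Points

Let $A_i'$ be the upsampled scores. Pixel $i$ is selected exactly when
$$A_i'-\min_jA_j'-\tau\big(\max_jA_j'-\min_jA_j'\big)>0 .$$
These numbers are computed by a straight-line program whose gates are inputs, constants, $+$, $\times$, $\exp$, $t^{-1/2}$, $\Phi$ and ReLU. We compute $\phi(t)$ before each gate $\Phi(t)$. Each argument of $t^{-1/2}$ is a sum of exponentials (softmax), or a sum of squares plus a positive constant (layer normalization). Let $W\ge n$ be the number of gates.

We use the following case of Khovanskii's theorem (Khovanskii, 1991; Gabrielov and Vorobjov, 2004). Let $g_1,\dots,g_W$ be analytic on $\mathbb R$, with $g_k'=P_k(g_1,\dots,g_k)$ for polynomials $P_k$ of degree at most $D$. Then each equation $g_k=c$ has at most $2^{W(W-1)/2}(D+1)^W$ solutions with $g_k'\ne0$.

**Lemma 3.** *For all weights and every line in $\mathbb R^n$, the attention region is locally constant on the line outside a set of at most $2^{5W^2}$ points.*

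*Proof.* Replace each ReLU by zero or by the identity, in one of at most $2^W$ ways. The arguments of $t^{-1/2}$ stay positive, so all gates become analytic on the line. By the chain rule, each gate raises the degree needed to express derivatives by at most 3. Hence the theorem applies with $D=3W$.

Suppose that $g_k\not\equiv0$. For small $c>0$, any finite set of its zeros gives distinct nearby solutions of $g_k=\pm c$ with $g_k'\neq0$. The zeros of all such gates, over all replacements, therefore number at most
$$2^W\cdot W\cdot2\cdot2^{W(W-1)/2}(3W+1)^W\le2^{5W^2}.$$
Between these points, induction over the gates shows that every ReLU of the original program stays on one branch and every output keeps its sign. ∎

## Appendix B Proofs

The hidden-interval argument in B.1 and the two-point argument in B.4 are standard techniques for lower bounds in numerical integration (see Novak, 1988).

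### B.1 Proof of Theorem 1

Fix an image with statistic $z$ for the region $\mathcal M$ of Appendix A.1. Put $t=\phi(z)/z$ and $\mathcal Z_0=(z-1/z,z+1)$. The identity $\phi(z+s)=\phi(z)e^{-zs-s^2/2}$ gives, for $z\ge3$,
$$0.8t\le\Phi(z+1)-\Phi(z)\le t,\qquad t\le\Phi(z)-\Phi(z-1/z)\le1.72t .$$
Thus $p_{\rm selective}\ge0.3$ for $\mathcal Z_0$.

Let $J=\lfloor1/(60t)\rfloor\ge e^{z^2/2}/10$. The interval $(0,1)$ has Gaussian mass greater than $1/3$. It therefore contains intervals $I_1,\dots,I_J$, each of mass $20t$, with disjoint neighborhoods. For $\mathcal Z_j=\mathcal Z_0\cup I_j$, we have $p_{\rm selective}\le0.05$. Realize all these regions by Lemma 2.

With the same random seed, the runs on $\mathcal Z_0$ and $\mathcal Z_j$ agree until a pass hits the neighborhood of $I_j$. An output of at least $0.2$ must have probability at least $2/3$ on $\mathcal Z_0$ and at most $1/3$ on $\mathcal Z_j$. So the run on $\mathcal Z_0$ hits each neighborhood with probability at least $1/3$. Summing over $j$ gives at least $J/3$ passes.

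For the smooth version, take $\mathcal A_i(\boldsymbol x)=\tau\pm cg(x_1)$, with the plus sign on $\mathcal M$. Choose $g$ smooth, constant outside a compact set and positive exactly on $B$, with finitely many zeros, all simple. Obtain the $j$th function by changing the function for $\mathcal Z_0$ only in the neighborhood corresponding to $I_j$. A small common $c>0$ makes all these maps $[0,1]$-valued and $1$-Lipschitz. The argument is unchanged.

For $p_{\rm oc}$, remove from $\mathcal Z_0$ one of $J$ disjoint closed subintervals of $(z,z+1/(100z))$. This lowers $p_{\rm oc}$ from at least $0.3$ to at most $0.01$. The same argument gives $J/3$ passes, and now $J$ is arbitrary. ∎

### B.2 Proof of Theorem 2

The map $\Psi$ does not depend on $u$, and it translates each interval of $E$. We may therefore work with $\Psi(E)$, whose intervals we again call $(l_j,r_j)$. Rescale so that their total length is 1. The gaps then have total length $g=(1-\kappa)/(\kappa\lambda)$. Put
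$$F(x)=\prod_j\frac{x-l_j}{x-r_j}.$$
On the intervals, $F<0$ and $p_\lambda=1/(1+|F|)$.

**Part 1.** This is the classical argument for Boole's identity. Partial fractions give $F=1+\sum_jc_j/(x-r_j)$, where
$$c_j=(r_j-l_j)\prod_{i\ne j}\frac{r_j-l_i}{r_j-r_i}>0 .$$
Hence $F$ decreases from $0$ to $-\infty$ on each $(l_j,r_j)$. It takes the value $1-1/\alpha$ at one point $x_j$ there, and the rejection set is $R=\bigcup_j[x_j,r_j)$. Comparing roots and leading coefficients gives
$$\alpha\prod_j(x-l_j)+(1-\alpha)\prod_j(x-r_j)=\prod_j(x-x_j). \tag{4}$$
The coefficients of $x^{m-1}$ give $|R|=\sum_j(r_j-x_j)=\alpha$.

**Part 2.** When all gaps vanish, the product telescopes to $|F|=1/p_{\rm selective}-1$. When all gaps tend to infinity, every factor except that of the observed interval tends to 1.

**Part 3.** Shorten one gap, identifying the points of each interval by translation. An interval to the left of $x$ contributes the factor $1+(r_j-l_j)/(x-r_j)$ to $|F|$, which increases as it moves closer. An interval to the right contributes $(l_j-x)/(r_j-x)$, which decreases as it moves closer.

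Let $R'$ be the new rejection set. Then $\boldsymbol 1_{R'}-\boldsymbol 1_R$ is nonnegative to the right of the gap and nonpositive to its left. By part 1, its integral is zero. Let $f$ be the increasing density under $\theta$, and let $c$ separate its values on the two sides of the gap. Then
$$\int(\boldsymbol 1_{R'}-\boldsymbol 1_R)f=\int(\boldsymbol 1_{R'}-\boldsymbol 1_R)(f-c)\ge0 .$$
Shortening the gaps one at a time proves monotonicity in $\lambda$. The outer inequalities follow from part 2 and dominated convergence, since the limiting $p$-values have no atoms.

**Part 4.** Let $T_w$ be the rightmost part of $\bigcup_j(l_j,r_j)$ of length $w$. An increasing density is a mixture of the uniform densities on the sets $T_w$, so it suffices to bound the loss of power under each of these.

The selective test rejects on $T_\alpha$. For $w\le\alpha$, the loss is $|T_w\setminus R|/w$. For $w>\alpha$, it is at most the loss at $w=\alpha$. We may thus assume $w\le\alpha$.

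*Case $w\ge g$.* Let $D\subset(0,1+g)$ be the set of distances from $r_m$ to the non-rejected points. Then $|D|=1-\alpha$, and (4) at $x=r_m$ gives
$$\int_D\frac{dt}t=\log\prod_j\frac{r_m-l_j}{r_m-x_j}=\log\frac1\alpha .$$
Put $t_0=\alpha+g$. The function $1/t-1/t_0$ is negative on $(t_0,1+g)$, an interval whose length is also $1-\alpha$. Therefore
$$\int_{D\cap(0,t_0)}\Big(\frac1t-\frac1{t_0}\Big)dt\le\log\frac1\alpha-\log\frac{1+g}{\alpha+g}\le\frac g\alpha .$$
Let $e=|T_w\setminus R|$ and $t_1=w+g\le t_0$. All points of $T_w$ lie within distance $t_1$ of $r_m$. The left side is therefore at least
$$\int_{t_1-e}^{t_1}\Big(\frac1t-\frac1{t_1}\Big)dt\ge\frac{e^2}{2t_1^2}.$$
Since $t_1\le2w$, we obtain $e/w\le\sqrt{8g/\alpha}$.

*Case $w<g$.* Let $F_w$ be the product associated with $T_w$ alone. The remaining set has length $1-w$ and lies to the left of $T_w$, within distance $1+g$. On $T_w$, this gives
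$$|F|\ge|F_w|\exp\int_{w+g}^{1+g}\frac{dt}t\ge\frac{|F_w|}{2g}.$$
Non-rejection thus implies $|F_w|<2g/\alpha$. By part 1, $|F_w|/(1+|F_w|)$ is uniformly distributed for a uniform point of $T_w$. The loss is at most $\min(1,2g/\alpha)\le\sqrt{2g/\alpha}$. ∎

### B.3 Proof of Lemma 1

Choose $s_0>0$ with $(u-s_0,u+s_0)\subset E$. This interval contributes zero to both (1) and (2). Fix one side of $u$, and put $M(s)=s\rho(s)$ and $\epsilon=1/\lambda$. The $\Psi$-distance corresponding to $s$ is $x(s)=\epsilon s+(1-\epsilon)M(s)$. Up to sign, this side contributes $\int_{s_0}^\infty M'/x\,ds$ to (1).

For $\lambda\ne1$, direct substitution gives
$$\frac{M'}x=\frac1{1-\epsilon}\Big(\frac{x'}x-\frac1s\Big)+\frac{h(\rho)}s .$$
The first term integrates to $(\log\epsilon)/(1-\epsilon)$ on either side, so it cancels. For $\lambda=1$, use $M'/s=\rho'+\rho/s$, whose first term integrates to $-1$. This proves (2).

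On $[0,1]$, we have $0<h'\le\max(\lambda,\lambda^{-1})$. Then (3) follows from (2), Fubini's theorem and $\int_t^\infty s^{-2}ds=1/t$.

For the converse, let $(l,r)$ be the interval of $E$ containing $u$. Put $I_0=(l,1)$ and $I_1=(0,r)$. Direct integration gives
$$G(I_1)-G(I_0)=d(I_0,I_1)=d(I_0,E)+d(E,I_1).$$
Taking $E\neq(0,1)$ shows that $c\ge1$. If $c=1$, both Lipschitz inequalities through $E$ must be equalities. Hence $G(E)=G(I_0)+d(I_0,E)=H_1(E)$. ∎

### B.4 Proof of Theorem 3

**Upper bound.** Put $\zeta=\lambda(K+1)/q\le4\lambda K^2/N\le1$, and fix one side of $u$. Let $\xi_j$ indicate that cell $j$ is added, and let $\pi_j=\mathbb E\xi_j$. Let $\ell_j(s)=|[s_{j-1},s_j]\cap(0,s)|$, which is at most $s/q$. For $s\ge s_0$, the local density of $\hat E$ is
$$\hat\rho(s)=\frac1s\Big(s_0+\sum_j\xi_j\ell_j(s)\Big).$$

The mean $\bar\rho=\mathbb E\hat\rho$ equals $\rho$ at the grid points and for $s\ge1$. Elsewhere, $|\bar\rho-\rho|\le1/q$. Replacing $\rho$ by $\bar\rho$ in (2) therefore costs at most $\lambda K/q\le\zeta$.

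We have $\rho h'(\rho)\le1$ on $[0,1]$, and $\bar\rho(s)=\bar\rho(1)/s$ for $s\ge1$. Hence
$$\int_{s_0}^\infty\bar\rho\,h'(\bar\rho)\frac{ds}s\le K+h(\bar\rho(1))\le K+1. \tag{5}$$

Let $\Delta=\hat\rho-\bar\rho$. By independence, $\mathbb E\Delta^2\le s^{-2}\sum_j\pi_j\ell_j(s)^2\le\bar\rho/q$. The formula for $h$ gives
$$|h(\hat\rho)-h(\bar\rho)-h'(\bar\rho)\Delta|=\frac{(\lambda-1)h'(\bar\rho)\Delta^2}{1+(\lambda-1)\hat\rho}\le\lambda h'(\bar\rho)\Delta^2 .$$
By (5), this remainder contributes at most $\zeta$ to the expected error.

The linear term is $\sum_jc_j(\xi_j-\pi_j)$, where
$$0\le c_j=\int_{s_0}^\infty h'(\bar\rho)\,\ell_j(s)\frac{ds}{s^2}\le\lambda\log\frac{s_j}{s_{j-1}}=\frac\lambda q .$$
Its variance is at most $(\lambda/q)\sum_jc_j\pi_j\le\zeta$, again by (5). Each side thus contributes at most $2\zeta+\sqrt\zeta\le3\sqrt\zeta$. The total is at most $12K\sqrt{\lambda/N}$.

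**Lower bound.** Take $u=1/2$ and $s_0=e^{-K}$. Start with $(u-s_0,u+s_0)$, and divide $[u-1/4,u-s_0]$ into equal cells. Under prior $i\in\{0,1\}$, add each cell independently with probability $\pi_i$, where
$$\pi_0=\frac1{4\lambda},\qquad\pi_1=(1+\omega)\pi_0,\qquad\omega=\frac12\sqrt{\lambda/N}.$$
Lemma 2 realizes all these regions.

As the cells shrink, $\rho_-(s)$ converges in probability to $\pi_i+(1-\pi_i)s_0/s$ for $s\in[s_0,1/4]$. For larger $s$, it equals $\rho_-(1/4)/(4s)$. By (2) and dominated convergence, $H_\lambda(E)$ converges in $L^1$ to a constant $H^{(i)}$.

The two limiting densities are ordered for all $s$. On $[2\lambda s_0,1/4]$, they differ by at least $\omega/(8\lambda)$. There both are at most $1/\lambda$, where $h'\ge\lambda/4$. It follows that
$$H^{(1)}-H^{(0)}\ge\frac\omega{32}\big(K-\log(8\lambda)\big)\ge\frac{\omega K}{64}.$$

The passes reveal at most $2N$ cells. By the chain rule, the Kullback–Leibler divergence between the two laws of the run is at most
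$$2N\frac{(\pi_1-\pi_0)^2}{\pi_0(1-\pi_0)}\le\frac16 .$$
By Pinsker's inequality, their total variation distance is below $0.3$. For any estimate $\tilde H$, one of the priors therefore has
$$\mathbb E|\tilde H-H^{(i)}|\ge0.35\,\omega K/64>K\sqrt{\lambda/N}/400 .$$
For small enough cells, the strict inequality persists with $H_\lambda(E)$ in place of $H^{(i)}$. It then holds for some region in the support of that prior. ∎

### B.5 Proof of Theorem 4

Fix one of the at most $2^n$ possible attention regions. Before conditioning, its statistic $Z$ is Gaussian with variance 1 and is independent of its vector $\boldsymbol a$. The probability that $Z$ is within $r$ of one of the points in Lemma 3 is thus at most $2^{5W^2}\cdot2r/\sqrt{2\pi}$.

Take $r=\beta2^{-6W^2}$ and sum over the regions. Except with probability $\beta$, the observed region satisfies $(z-r,z+r)\subset\mathcal Z$. In that case, $E$ contains the interval around $u$ of radius $r\phi(|z|+1)\ge e^{-K}$.

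By Theorem 3 and Markov's inequality, one run with $O(\lambda K^2/\delta^2)$ passes has error at most $\delta$ with probability at least $3/4$. By Hoeffding's inequality, the median of $O(\log(1/\beta))$ independent runs fails with probability at most $\beta$. ∎

### B.6 Proof of Theorem 5

Take $C=2\times10^5$, $\gamma=3000/(\alpha\lambda)\le1/4$ and $m=\lceil\lambda\rceil$. Divide $[1/2,1]$ into equal closed cells $J_1,\dots,J_m$, and put $V=X_1/b_1$. For $T\subset\{1,\dots,m\}$, Lemma 2 gives a network that selects $\mathcal M$ exactly when $V$ is in the interior of $[0,\gamma]\cup\bigcup_{i\in T}J_i$.

**Consequence of validity.** Let $\boldsymbol\mu=\boldsymbol 0$. Put $w_0=\mathbb P(V\in[0,\gamma])$ and $w_i=\mathbb P(V\in J_i)$. The density of $V$ varies by a factor less than 2 on $[0,1]$, so $w_0\le4\gamma\sum_{i\ge1}w_i$. For $i\in T$, let $\psi_i(T)$ be the rejection probability given $V\in J_i$. Validity implies
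$$\sum_{i\in T}w_i\psi_i(T)\le\alpha\Big(w_0+\sum_{i\in T}w_i\Big). \tag{6}$$

Let $T$ contain each index independently with probability $\pi=1/(4N)$. Fix a random seed and an image with $V$ in the interior of $J_i$. The run on the network for $\{i\}$ touches at most $2N$ cells. Given $i\in T$, with probability at least $1/2$ no other touched cell belongs to $T$, and the two runs agree. Hence $\mathbb E[\psi_i(T)\mid i\in T]\ge\psi_i(\{i\})/2$. Averaging (6) gives
$$\frac\pi2\sum_{i\ge1}w_i\psi_i(\{i\})\le\alpha(4\gamma+\pi)\sum_{i\ge1}w_i .$$
Some $i$ therefore has $\psi_i(\{i\})\le2\alpha(1+16N\gamma)$. Fix the network for this $\{i\}$.

**Power of the given test.** Take $\boldsymbol\mu=(m/b_1,0,\dots,0)$, so that $\theta=m$. The likelihood ratio against $\boldsymbol\mu=\boldsymbol 0$ is proportional to $e^{mV}$. Given selection, the event $V\in[0,\gamma]$ has probability at most
$$4\gamma me^{-m/4}\le1/m\le\alpha/C .$$
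Across $J_i$, the likelihood ratio varies by the factor $e^{1/2}<2$. The power is thus at most
$$\alpha+4\alpha(1+16N\gamma)\le5\alpha+CN/\lambda .$$

**Power of $p_\lambda$.** We have $Z=b_1^2V+\sqrt{1-b_1^2}\,\xi$, where $\xi$ is standard Gaussian and independent of $V$. The density of $V$ is increasing on $J_i$. Consider the event that $|\xi|\le2$ and that $V$ lies in $J_i$ but outside its leftmost twenty-fifth. Given selection, this event has probability at least $1-0.046-0.04-1/m\ge0.9$.

On this event, $\mathcal Z$ is the translate of the interior of $[0,\gamma]\cup J_i$ by $Z-V\in[-3,3]$. The density $\phi$ varies by a factor at most $e^4<55$ over its hull, and at most $e^{2/m}$ over its second interval.

In (1), the second interval therefore contributes a factor at least $e^{-2/m}/24\ge1/25$ to $e^{H_\lambda}$. The first contributes at least
$$\frac{\gamma}{55\,(1/\lambda+1/(2m))}\ge\frac{\gamma\lambda}{110}.$$
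Hence $e^{H_\lambda}\ge\gamma\lambda/2750>1/\alpha$, and $p_\lambda\le\alpha$. ∎
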